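\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Approximate Core Allocations for Covering Games without Short Odd Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An edge cover game whose shortest odd cycle has length $\ell$ has a non-empty $\frac{\ell}{\ell+1}$-core. We determine how far this phenomenon extends to arbitrary weighted covering games. For games with at most $n$ players whose $0/1$ constraint matrix has no odd cycle submatrix of order less than $\ell$, the best guaranteed ratio of the approximate core is $\Theta(\frac{\ell}{\ell+\ln n})$, for all $n$ and $\ell$. As $n\to\infty$, this ratio tends to $1$ if and only if $\ell/\ln n\to\infty$. The corresponding allocations can be computed in polynomial time. These results are quantitative forms of the integrality theorem for balanced matrices. For packing games on the same matrices, the worst-case factor is $n^{\Theta(1/\ell)}$, up to a multiplicative constant.
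\keywords{Covering game \and approximate core \and balanced matrix \and integrality gap.}
\end{abstract}

\section{Introduction}

When several players buy a service together, they have to divide its cost so that no group prefers to act alone. The divisions with this property form the core. Since the core is often empty, one asks for the largest fraction $\alpha$ of the cost that can be divided in this way. This is the ratio of the approximate core, a notion going back to Faigle and Kern~\cite{FK93}.

In a covering game, each resource has a cost and serves a given set of players, and a coalition pays for the cheapest resources that serve all its members. The best ratio is the reciprocal of the integrality gap of the underlying set cover problem~\cite{DIN99,JM07}. Two classical results describe the extremes. With $n$ players, the gap is at most $1+\ln n$~\cite{Chv79}. If the constraint matrix is \emph{balanced}, meaning that no submatrix is the incidence matrix of an odd cycle, then the gap is $1$~\cite{Ber72,FHO74}.

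Lu, Xiao and Fang~\cite{LXF23} showed that in edge cover games long odd cycles do little harm: the ratio $\frac{\ell}{\ell+1}$ is attainable, where $\ell$ is the length of a shortest odd cycle. Their proof uses half-integrality, which fails as soon as a resource may serve three players. In that case, for unit costs, Berger and Holzman~\cite{BH26} proved the sharp bound $\frac32$ on the gap. Other results in terms of odd cycles concern graphs. A graph without short odd cycles is nearly bipartite (see~\cite{HR18}), and sharp coloring bounds are known for special classes without short odd holes~\cite{DZ26}. For general set systems, P\'alv\"olgyi~\cite{Pal26} bounded the weighted gap under a hereditary $2$-colorability hypothesis. We know of no published bound for general covering games in terms of the shortest odd cycle submatrix.

In this work, we consider all covering games with at most $n$ players and no odd cycle submatrix of order less than $\ell$. Costs, row sums and column sums are unrestricted. We prove that the worst integrality gap is
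\[
\Theta\Bigl(1+\frac{\ln n}{\ell}\Bigr),
\]
and that, as $n\to\infty$, it tends to $1$ exactly when $\ell/\ln n\to\infty$. Thus excluding odd cycles up to a large multiple of $\ln n$ is almost as good as excluding all of them, and no smaller order of length will do. We also bound the gap of packing games from both sides.

The matrices in question may have small diameter. For instance, adding a resource that serves everybody creates no cycle submatrix. So the usual decomposition into balls does not apply, and we proceed in two steps.

First, we reduce the denominator of a fractional cover at small cost. We use repeated random halving, as in quasi-uniform sampling~\cite{Var10,CGKS12}, after splitting each constraint into two pieces from a small family. Such splitting is familiar from geometric $\varepsilon$-nets~\cite{AES10}. Here it comes from a weighted version of a theorem of Jiang, Ma and Yepremyan~\cite{JMY20} on cycles in linear hypergraphs, whose proof we adapt to hypergraphs that need not be linear.

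Second, we prove an approximate version of Berge's coloring theorem for balanced hypergraphs. For two colors we combine the propagation method of Cameron and Edmonds~\cite{CE90} with ball growing. For more colors we give a recoloring procedure that repairs all constraints containing a given resource at once. Its number of steps does not depend on $n$, which is what makes the threshold exact.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:main} contains the bounds on the integrality gap and their consequences for the approximate core. Section~\ref{sec:con} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

Let $H=(V,E)$ be a finite hypergraph with non-empty edges and with vertex weights $w\ge0$. We write $w(X)=\sum_{v\in X}w_v$, and likewise for other vectors. In the \emph{covering game} $\Gamma(H,w)$, the vertices are the resources and the edges are the players. The cost $c(S)$ of a coalition $S\subseteq E$ is the minimum weight of a vertex set meeting every edge in $S$. A vector $a\in\mathbb R_+^E$ has the \emph{core property} if $a(S)\le c(S)$ for all $S\subseteq E$. It belongs to the \emph{$\alpha$-core} if, in addition, $a(E)\ge\alpha c(E)$.

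A \emph{cover} is a vertex set meeting all edges. Put $\tau=c(E)$ and
\begin{equation}\label{lp}
\tau^*=\min\Bigl\{\sum_{v\in V}w_vx_v:\ x(e)\ge1\text{ for all }e\in E,\ x\ge0\Bigr\}.
\end{equation}
Both quantities are continuous in $w$, so in proofs we assume $w>0$.

A \emph{cycle} of length $t\ge3$ consists of distinct vertices $v_1,\dots,v_t$ and edges $e_1,\dots,e_t$ with
\[
e_i\cap\{v_1,\dots,v_t\}=\{v_i,v_{i+1}\},\qquad v_{t+1}=v_1.
\]
These are the cycle submatrices of the incidence matrix, also known as strong cycles. A \emph{path} of length $t$ consists of distinct vertices $v_0,\dots,v_t$ and edges with $e_i\cap\{v_0,\dots,v_t\}=\{v_{i-1},v_i\}$. In both cases the $v_i$ are called \emph{joints}. A shortest walk between two vertices is a path. For the edge cover game on a graph, $V$ is the edge set of the graph and $E$ is its family of stars, and the cycles of $H$ correspond to those of the graph.

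For $n\ge2$ and odd $\ell\ge3$, let $\mathcal H(n,\ell)$ be the class of hypergraphs with at most $n$ edges and no odd cycle of length less than $\ell$. Let $\rho(n,\ell)$ be the supremum of $\tau/\tau^*$ over this class and all positive weights. Throughout,
\[
\theta=\frac{\ln n}{\ell},\qquad \varepsilon=(n+1)^{2/(\ell-1)}-1\le\exp(6\theta)-1 .
\]
All implicit constants are absolute.

The \emph{trace} of $H$ on $U\subseteq V$ has the non-empty sets $e\cap U$ as its edges. The class $\mathcal H(n,\ell)$ is closed under deleting edges and taking traces. It is also closed under replacing a vertex by several copies, because any two joints of a cycle are separated by one of its edges. We treat a multiset of vertices as a set of copies, each with the weight of its original.

If $\ell\ge5$, there is no cycle of length $3$, so no set of three vertices is shattered. The Sauer--Shelah lemma~\cite{Sau72} then bounds the number of distinct sets $e\cap U$ by $1+|U|+\binom{|U|}2$. In particular,
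\begin{equation}\label{sauer}
|\{e\cap U:e\in E\}|\le\Delta^2\qquad\text{whenever }\Delta\ge\max\{2,|U|\}.
\end{equation}

\section{The approximate core of covering games}\label{sec:main}

Subsection~\ref{sec:denom} replaces an optimal fractional cover by one with a small denominator. Subsection~\ref{sec:gap} rounds this cover and gives matching examples. Subsection~\ref{sec:core} draws the conclusions for games.

\subsection{Computing a fractional cover with small denominator}\label{sec:denom}

In this subsection $\ell\ge5$. We begin with families of triples.

A non-negative function $\mu$ on a family of triples is \emph{admissible} if, for all vertices $u\ne v$, the triples containing both have total mass at most $\min\{w_u,w_v\}$. Fix an admissible $\mu$. For a subfamily $F$, let $V(F)$ be the union of its triples. A non-empty $F$ is \emph{$D$-rich} if, for every $v\in V(F)$, the triples of $F$ containing $v$ have mass greater than $Dw_v$.

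If $\mu(F)>Dw(V(F))$, then $F$ has a $D$-rich subfamily. Indeed, repeatedly deleting a violating vertex with its triples removes mass at most $Dw(V(F))$.

The next two lemmas follow the double breadth-first search of~\cite[Section~3]{JMY20}.

\begin{lemma}\label{lem:ports}
Let $R\ge1$ be an integer, $q=n^{1/R}$ and $D\ge1$. Let $F$ be a $1000qD$-rich family of at most $n$ triples, and let $r\in V(F)$ satisfy $\mu(t)\le w_r$ for all $t\in F$. Then there are a $D$-rich subfamily $F'$ with $r\notin V(F')$, an integer $1\le j<R$, and a set of vertices of $V(F')$, called ports, such that:
\begin{enumerate}
\item every triple of $F'$ contains exactly one port;
\item every port $v$ is joined to $r$ by a path $P_v$ of length $j$ in $F$ whose triples contain no vertex of $V(F')$ other than $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L_i$ be the set of vertices at distance $i$ from $r$ in $F$, and let $W_i=L_0\cup\dots\cup L_i$. Richness gives $1000w(V(F))\le3\mu(F)\le3nw_r$. Hence $w(W_R)\le q^Rw(W_0)$, and some $i<R$ satisfies $w(W_{i+1})\le qw(W_i)$.

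Let $F_j$ consist of the triples meeting $L_j$ and no earlier layer. They lie in $L_j\cup L_{j+1}$. We have
\[
\sum_{j\le i}\mu(F_j)>\frac{1000}{3}qD\,w(W_i),\qquad
\sum_{j\le i}w(L_j\cup L_{j+1})\le2q\,w(W_i).
\]
So $\mu(F_j)>166D\,w(L_j\cup L_{j+1})$ for some $j\le i$. Admissibility gives $\mu(F_0)\le w(L_1)$, so $j\ge1$.

For each $v\in L_j$ fix a shortest path $P_v$ from $r$, and let $v'$ be the vertex of its last triple that is not a joint. Apart from $v$ and $v'$, all vertices in the triples of $P_v$ lie in $W_{j-1}$. For each $t\in F_j$ choose $v_t\in t\cap L_j$, and discard $t$ if $v_t'\in t$. By admissibility, the discarded mass is at most $w(L_j)$.

Label every vertex \emph{port}, \emph{ordinary} or \emph{forbidden}, independently and uniformly. Keep a remaining triple $t$ if $v_t$ is a port, its other two vertices are ordinary, and $v_t'$ is forbidden. This has probability $1/81$. For some labeling the kept triples therefore have mass greater than $Dw(L_j\cup L_{j+1})$, and they contain a $D$-rich family $F'$. Each port $v\in V(F')$ equals $v_t$ for a kept triple $t$, so $v'$ is forbidden and lies outside $V(F')$. Both properties follow.
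\qed
\end{proof}

Put $D_0=4\cdot10^6\,n^{10/\ell}$.

\begin{lemma}\label{lem:triples}
If $T\in\mathcal H(n,\ell)$ is a family of triples and $\mu$ is admissible, then $\mu(T)\le D_0\,w(V(T))$.
\end{lemma}

\begin{proof}
Let $R=\lfloor(\ell-1)/3\rfloor\ge\ell/5$ and $q=n^{1/R}$. If the lemma fails, $T$ has a $4\cdot10^6q^2$-rich subfamily. Apply Lemma~\ref{lem:ports} to it, with a heaviest vertex as the root, to get a $4000q$-rich family $T_1$. Let $r$ be a heaviest port of $T_1$. Every $t\in T_1$ contains a port, so $\mu(t)\le w_r$. Applying Lemma~\ref{lem:ports} to $T_1$ and $r$ gives a $4$-rich family $T_2$, with its own ports and paths $P_v$ in $T_1$.

By richness and admissibility, each vertex of $V(T_2)$ lies in a triple of $T_2$ that avoids any four prescribed other vertices. Take $g=\{v,z,z'\}\in T_2$, where $v$ is its $T_2$-port. Take $g'\in T_2$ with $g'\cap g=\{z\}$, and let $u\ne z$ be its $T_2$-port. If $z'$ is a $T_1$-port, put $y=z'$. Otherwise take $g''\in T_2$ with $g''\cap(g\cup g')=\{z'\}$, and let $y$ be its $T_1$-port.

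The sequences $P_v,g$ and $P_u,g',g$, followed by $g''$ if it was chosen, are two paths from $r$ to $y$ in $T_1$. Their lengths are consecutive integers between $2$ and $R+2$.

The vertices $r$ and $y$ are distinct $T_1$-ports. Among the triples of their two paths to the first root, take a shortest path $Q$ from $r$ to $y$. It has length at most $2R-2$, and its triples meet $V(T_1)$ only within $\{r,y\}$. So $Q$ closes each of the two paths to a cycle. These cycles have consecutive lengths, both at most $3R<\ell$. One of them is odd, a contradiction.
\qed
\end{proof}

\begin{lemma}\label{lem:graph}
Let $H\in\mathcal H(n,\ell)$ have all edges of size at most $s$, where $s\ge4$ is real. There is a graph $G$ on $V$ such that, among any three vertices of an edge of $H$, two are adjacent in $G$, and
\[
\sum_{uv\in G}\min\{w_u,w_v\}\le9D_0s^2\,w(V).
\]
\end{lemma}

\begin{proof}
Let $T$ be the family of all triples contained in edges of $H$. Choose an admissible $\mu$ on $T$ of maximum mass, and let $G$ consist of the pairs whose constraint is tight. Every triple of $T$ contains such a pair, and the displayed sum is at most $3\mu(T)$.

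For each $t\in T$ fix an edge $e_t\supseteq t$. Let $U$ contain each vertex independently with probability $1/s$. The event $e_t\cap U=t$ has probability at least $s^{-3}(1-1/s)^{s-1}\ge1/(3s^3)$. The triples for which it occurs are edges of the trace on $U$, so by Lemma~\ref{lem:triples} their mass is at most $D_0w(U)$. Taking expectations gives $\mu(T)\le3D_0s^2w(V)$.
\qed
\end{proof}

This graph lets us halve the edges with an error that depends on $n$ only through $\theta$. For real $m\ge4$ define
\[
\eta(m)=C_0\sqrt{\frac{\ln m+\theta}{m}},
\]
where $C_0\ge1$ is a sufficiently large absolute constant. This function is decreasing, and it satisfies $\eta(m)\ge1/m$ and $\eta(2m)\le\sqrt{3/4}\,\eta(m)$. Hence
\begin{equation}\label{geom}
\sum_{j\ge0}\eta(2^jm)\le8\eta(m).
\end{equation}

\begin{lemma}\label{lem:halve}
Let $H\in\mathcal H(n,\ell)$ and let $K\ge4$ be real. There are $B,Y\subseteq V$ with $w(B)\le w(V)/K^2$ such that every edge $e$ has a subset $e^*\supseteq e\setminus B$ with
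\[
\Bigl||e^*\cap Y|-\frac{|e^*|}{2}\Bigr|\le\frac{m\,\eta(m)}{2},\qquad m=\max\{K,|e|\}.
\]
The same holds with $V\setminus Y$ in place of $Y$.
\end{lemma}

\begin{proof}
Order $V$ by non-decreasing weight, and choose $Y\subseteq V$ uniformly at random. We do the following for each $s\in\{K,2K,4K,\dots\}$.

Let $E_s$ be the family of edges of size at most $s$, and let $G_s$ be its graph from Lemma~\ref{lem:graph}. Let $N_s(u)$ consist of $u$ and its later neighbors in $G_s$. Then $\sum_uw_u|N_s(u)|\le10D_0s^2w(V)$. Put $\Delta=40D_0s^4$, and place in $B$ every $u$ with $|N_s(u)|>\Delta$. These vertices weigh at most $w(V)/(4s^2)$.

For every other vertex $u$, and for each distinct set $e\cap N_s(u)$ with $e\in E_s$, choose one \emph{representative} edge of $E_s$ having this intersection. The \emph{test sets} of $u$ are
\begin{itemize}
\item the sets $e\cap f$, where $e\in E_s$ and $f$ is a representative at $u$;
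\item the sets $(e\setminus f)\cap N_s(u)$, where $e,f\in E_s$.
\end{itemize}
By~\eqref{sauer} there are at most $2\Delta^4$ test sets, each of size at most $s$. Place $u$ in $B$ if one of its test sets $P$ has
\[
\bigl||P\cap Y|-|P|/2\bigr|>\sqrt{3s\ln\Delta}.
\]
By Hoeffding's inequality, this has probability at most $2\Delta^4\cdot2\Delta^{-6}\le1/(4s^2)$. The expected weight of $B$ is thus at most $\sum_sw(V)/(2s^2)\le w(V)/K^2$. Fix an outcome meeting this bound.

Consider an edge $e$, and take the least $s$ with $e\in E_s$, so that $s\le2m$. If $e\subseteq B$, take $e^*=\emptyset$. Otherwise let $u_1$ be the first vertex of $e\setminus B$. Let $f$ be the representative at $u_1$ with $f\cap N_s(u_1)=e\cap N_s(u_1)$, and put $P_1=e\cap f$. If $e\setminus(B\cup f)$ is empty, put $P_2=\emptyset$. If not, let $u_2$ be its first vertex and put $P_2=(e\setminus f)\cap N_s(u_2)$.

We claim that $e^*=P_1\cup P_2$ contains $e\setminus B$. Suppose it misses some $u_3\in e\setminus B$. Then $u_1,u_2,u_3$ are distinct and occur in this order. The vertices $u_2,u_3$ lie in $e\setminus f$ and hence outside $N_s(u_1)$. Also $u_3\notin N_s(u_2)$. So the three vertices are pairwise non-adjacent in $G_s$, contrary to Lemma~\ref{lem:graph}.

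The sets $P_1,P_2$ are disjoint, and each is empty or a test set of a vertex outside $B$. The deviation of $e^*$ is therefore at most $2\sqrt{3s\ln\Delta}$. Since $\ln\Delta=O(\ln m+\theta)$, this is at most $m\eta(m)/2$ for large $C_0$. Complementing $Y$ leaves the deviation unchanged.
\qed
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $H\in\mathcal H(n,\ell)$, and let $K_0\ge4$ be an integer with $\eta(K_0)\le\frac12$. There are a set $X\subseteq V$, a multiset $Z$ of vertices and an integer $2\le k\le K_0$ such that every edge disjoint from $X$ contains at least $k$ members of $Z$, and
\[
w(X)+\frac{w(Z)}{k}\le\exp(24\eta(K_0))\,\tau^*.
\]
\end{lemma}

\begin{proof}
Take a rational optimal solution $x$ of~\eqref{lp} and an integer $K>K_0$ with $Kx$ integral. Start with $X=\emptyset$ and with $Kx_v$ copies of each $v$ in $Z$. We maintain that every edge disjoint from $X$ contains at least $K$ members of $Z$, where $K$ may become non-integral.

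While $K>K_0$, apply Lemma~\ref{lem:halve} to the hypergraph that these edges form on $Z$. By complementing, assume $w(Y)\le w(Z)/2$. Add the originals of the members of $B$ to $X$, replace $Z$ by $Y$, and replace $K$ by $K(1-\eta(K))/2$. An edge that still avoids $X$ has $e^*=e$. Since $\eta$ is decreasing, the invariant is preserved.

The quantity $w(X)+w(Z)/K$ starts at $\tau^*$. One step multiplies it by at most
\[
\frac1K+\frac1{1-\eta(K)}\le1+3\eta(K).
\]
Read backwards, the values of $K$ at which steps are taken are at least $K_0,2K_0,4K_0,\dots$. By~\eqref{geom}, the total factor is at most $\exp(24\eta(K_0))$. At the end $K_0/4<K\le K_0$, and we take $k=\lceil K\rceil$.
\qed
\end{proof}

\subsection{Integrality gap of covering problems}\label{sec:gap}

To round the cover of Lemma~\ref{lem:reduce}, we color $Z$ with $k$ colors so that all edges avoiding a light set see every color. We begin with two colors.

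\begin{lemma}\label{lem:two}
For $H\in\mathcal H(n,\ell)$ there are a set $B$ with $w(B)\le\varepsilon\,w(V\setminus B)$ and a $2$-coloring of $V$ in which every edge of size at least two that avoids $B$ has both colors.
\end{lemma}

\begin{proof}
We use induction on $|V|$, the empty case being trivial. Let $r$ be a heaviest vertex. We build layers $L_0=\{r\},L_1,\dots$, color each layer by the parity of its index, and write $W_i=L_0\cup\dots\cup L_i$. A vertex $v\notin W_i$ belongs to $L_{i+1}$ if there is an edge $f_v$ such that $f_v\setminus W_i=\{v\}$ and $f_v\cap W_i$ is non-empty and monochromatic. Fix one such edge for each $v$.

The edge $f_v$ meets $L_i$, since otherwise $v$ would have been added earlier. So all its other vertices have the color opposite to that of $v$. Draw an arc from each of them to $v$. The resulting digraph is acyclic, and each vertex of $L_i$ is reached from $r$ by $i$ arcs.

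The edges $f_v$ are distinct, so the layers contain at most $n+1$ vertices and weigh at most $(n+1)w_r$. Hence some $i<(\ell-1)/2$ satisfies $w(L_{i+1})\le\varepsilon w(W_i)$.

We claim that no edge $e\subseteq W_i$ of size at least two is monochromatic. Suppose otherwise. Choose two directed paths from a common vertex $s$ to two distinct vertices of $e$, with minimum total length $t$. One of them may have length zero. Then $t$ is even and $2\le t\le2i$. By minimality, the paths share only $s$, and they meet $e$ only in their two ends.

Let $v\ne s$ lie on one path. Suppose that $f_v$ contains a vertex $u$ of the two paths other than $v$ and its predecessor. If $u$ lies on the same path, the arc $uv$ is a shortcut. If not, both paths can be started at $u$ by using this arc. Either case contradicts minimality. So $e$ and the edges $f_v$ form a cycle of odd length $t+1<\ell$. This contradiction proves the claim.

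Put $L_{i+1}$ in $B$, and apply induction to the trace on $V\setminus W_{i+1}$. The weight bound follows by addition. Let $e$ be an edge of size at least two that avoids the resulting set $B$. If $e\subseteq W_i$, it has both colors by the claim. If $e$ has exactly one vertex outside $W_i$, then $e\cap W_i$ has both colors, since that vertex is not in $L_{i+1}$. Otherwise $e$ has both colors by induction.
\qed
\end{proof}

\begin{lemma}\label{lem:many}
Let $k\ge2$ and $C_k=k^{5k^2}$. For $H\in\mathcal H(n,\ell)$ there are a set $B$ with $w(B)\le C_k\varepsilon\,w(V)$ and a $k$-coloring of $V$ in which every edge $e$ that avoids $B$ has $\min\{k,|e|\}$ colors.
\end{lemma}

\begin{proof}
We use induction on $k$, starting from Lemma~\ref{lem:two}. Let $k\ge3$. Call an edge \emph{deficient} if it has fewer than $\min\{k,|e|\}$ colors. Equivalently, it has both a missing color and a repeated color.

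For a color $j$, the operation $O_j$ acts on a coloring as follows. Let $U$ be the set of vertices whose color is not $j$. Recolor $U$ with the other $k-1$ colors by applying the induction hypothesis to the trace on $U$. This produces an \emph{exceptional set} of weight at most $C_{k-1}\varepsilon w(V)$. We fix one outcome for each pair $(U,j)$, so that the operations are deterministic.

Let $e$ avoid the exceptional set. After $O_j$, the set $e\cap U$ has as many colors as possible, so the number of colors of $e$ does not decrease. Suppose that $e$ is deficient and that this number does not increase. Then $e\cap U$ has $\min\{k-1,|e\cap U|\}$ colors both before and after the operation. So one of the following holds at both times:
\begin{itemize}
\item[(M)] $j$ is the only missing color of $e$;
\item[(R)] $j$ is the only repeated color of $e$.
\end{itemize}

Fix a vertex $u$, and perform four operations $O_{j_1},\dots,O_{j_4}$ as follows. Let $j_1$ be the color of $u$, and take any $j_2\ne j_1$. Take $j_3$ different from $j_2$ and from the color of $u$ after the second operation. Let $j_4$ be the color of $u$ after the third operation, so that $j_4\ne j_3$.

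We claim that every deficient edge $e\ni u$ avoiding the four exceptional sets gains a color. Suppose it does not. The color $j_1$ is present in $e$, so the first operation has type (R). Then $j_2$ is not repeated, so the second has type (M). Then $j_3$ is not missing, so the third has type (R). Now $j_4$ is not repeated, and it is not missing because $u$ has it. Neither type is possible for the fourth operation, which proves the claim.

Choose a coloring and a set $B$ meeting all its deficient edges so that $w(B)$ is minimum. For $u\in B$, repeating the procedure above $k$ times from this coloring defines a sequence of $4k$ operations. After this sequence, no edge that contains $u$ and avoids the exceptional sets is deficient.

There are only $k^{4k}$ sequences. So one of them is assigned to all vertices of a set $B'\subseteq B$ with $w(B')\ge k^{-4k}w(B)$. Perform this sequence, and let $B''$ be the union of its exceptional sets. An edge avoiding $(B\setminus B')\cup B''$ either was not deficient at the start or contains a vertex of $B'$. In both cases it is not deficient at the end. Minimality gives $w(B')\le w(B'')$, and therefore
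\[
w(B)\le k^{4k}\cdot4k\,C_{k-1}\varepsilon w(V)\le C_k\varepsilon w(V).
\]
This completes the induction.
\qed
\end{proof}

The lower bounds use the standard deletion argument of Erd\H{o}s and Hajnal~\cite{EH66}. We include it because we need the dependence on all parameters.

\begin{lemma}\label{lem:random}
For integers $r\ge2$, $b\ge4$ and $h\ge3$, there is an $r$-uniform hypergraph, on some number $m$ of vertices divisible by $b$, with at most $16b^rm\le b^{5rh/2}$ edges and no cycle of length less than $h$, in which every set of $m/b$ vertices contains an edge.
\end{lemma}

\begin{proof}
Put $d=16b^rr^2\le b^{5r/2}$, $m=4d^{h-1}$ and $M=16b^rm\le d^h$. Choose $M$ ordered $r$-tuples of vertices independently and uniformly. A fixed set of $m/b$ vertices contains $16m$ tuples in expectation. By the Chernoff bound, it contains at most $8m$ with probability at most $\exp(-2m)$. So with probability greater than $\frac12$, every such set contains more than $8m$ tuples.

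The expected number of tuples with a repeated entry is at most $Mr^2/m=d$. The expected number of cycles of length $t$ is at most $m^tM^t(r^2/m^2)^t=d^t$. Counting these tuples and all cycles of length less than $h$, we expect at most $2d^{h-1}=m/2$ objects. With probability at least $\frac12$ there are at most $m$. Take an outcome where both events hold, and delete one tuple from each object.
\qed
\end{proof}

\begin{theorem}\label{thm:gap}
There are absolute constants $C,\kappa>0$ such that the following hold for all $n\ge2$ and odd $\ell\ge3$.
\begin{enumerate}
\item $\rho(n,\ell)\le C\bigl(1+\frac{\ln n}{\ell}\bigr)$.
\item For every $\delta>0$ there is $A_\delta$, depending only on $\delta$, such that $\rho(n,\ell)\le1+\delta$ whenever $\ell\ge A_\delta\ln n$.
\item If $\ell\le\sqrt n$, then $\rho(n,\ell)\ge1+\kappa\frac{\ln n}{\ell}$, even for unit weights.
\end{enumerate}
\end{theorem}

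\begin{proof}
(1) For $\ell=3$, use Chv\'atal's bound $\tau\le(1+\ln n)\tau^*$~\cite{Chv79}. For $\ell\ge5$, some integer $K_0=O(1+\theta)$ satisfies the hypothesis of Lemma~\ref{lem:reduce}. The set $X$ together with the vertices occurring in $Z$ is a cover. Its weight is at most $K_0\exp(12)\tau^*$.

(2) We may assume $\theta\le1$ and $\ell\ge5$. Choose an integer $K_0\ge4$, depending only on $\delta$, such that $\eta(K_0)\le\frac12$ and $\exp(24\eta(K_0))\le\sqrt{1+\delta}$ for all $\theta\le1$. Take $X,Z,k$ from Lemma~\ref{lem:reduce}. Apply Lemma~\ref{lem:many} to the hypergraph formed on $Z$ by the edges avoiding $X$. Each of these edges meets $B$ or has all $k$ colors. So $X$, $B$ and a lightest color class give a cover, and
\[
\tau\le w(X)+\frac{w(Z)}k+C_k\varepsilon w(Z)\le(1+K_0C_{K_0}\varepsilon)\sqrt{1+\delta}\;\tau^*.
\]
Since $\varepsilon\le\exp(6\theta)-1$, this is at most $(1+\delta)\tau^*$ once $\theta$ is small enough in terms of $\delta$.

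(3) Suppose first that $\log_2n\ge10\ell$. Apply Lemma~\ref{lem:random} with $b=4$, $h=\ell$ and $r=\lfloor\log_2n/(5\ell)\rfloor\ge2$. The hypergraph has at most $n$ edges, $\tau\ge3m/4$ and $\tau^*\le m/r$. Its gap is at least $3r/4\ge1+r/4=1+\Omega(\theta)$.

Suppose next that $90\le\log_2n<10\ell$. Apply Lemma~\ref{lem:random} with $r=2$, $b=4$ and $h=\lfloor\log_2n/30\rfloor$. This gives a graph with $M\le256m\le n^{1/3}$ edges. Put $t=\lceil\ell/h\rceil=O(1/\theta)$, and replace every edge by a path of length $2t+1$. The new graph has no cycle shorter than $\ell$, and it has at most $3\ell n^{1/3}\le n$ edges. Subdividing an edge twice raises the vertex cover number by one, and the all-$\frac12$ vector is a fractional cover. So
\[
\frac{\tau}{\tau^*}\ge\frac{3m/4+tM}{m/2+tM}\ge1+\frac1{2+1024t}=1+\Omega(\theta).
\]

Finally, if $\log_2n<90$, the cycle of length $\ell$ has gap $1+1/\ell=1+\Omega(\theta)$.
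\qed
\end{proof}

\subsection{Characterizing approximate core with the shortest odd cycle}\label{sec:core}

The passage from gaps to allocations is well known~\cite{DIN99,JM07}.

\begin{lemma}\label{lem:dual}
The $\alpha$-core of $\Gamma(H,w)$ is non-empty if and only if $\alpha\tau\le\tau^*$. In that case it contains every optimal dual solution of~\eqref{lp}.
\end{lemma}

\begin{proof}
The dual maximizes $a(E)$ subject to $a\ge0$ and $\sum_{e\ni v}a_e\le w_v$ for all $v$. The coalition of all edges containing $v$ costs at most $w_v$, so the core property implies these constraints. Conversely, summing the constraints over a cheapest cover of $S$ gives $a(S)\le c(S)$. The statement now follows from LP duality.
\qed
\end{proof}

Let $\alpha(n,\ell)$ be the largest $\alpha$ for which the $\alpha$-core of $\Gamma(H,w)$ is non-empty for all $H\in\mathcal H(n,\ell)$ and all $w\ge0$.

\begin{theorem}\label{thm:core}
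For all $n\ge2$ and odd $\ell\ge3$,
\[
\alpha(n,\ell)=\Theta\Bigl(\frac{\ell}{\ell+\ln n}\Bigr).
\]
If $\ell=\ell(n)$ and $n\to\infty$, then $\alpha(n,\ell)\to1$ if and only if $\ell/\ln n\to\infty$. Given $H\in\mathcal H(n,\ell)$ and rational weights, an allocation in the $\alpha(n,\ell)$-core can be computed in polynomial time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dual}, $\alpha(n,\ell)=1/\rho(n,\ell)$, and the allocation is found by solving a linear program. The order of magnitude follows from parts (1) and (3) of Theorem~\ref{thm:gap}. When $\ell>\sqrt n$ we have $\theta<1$, so the trivial bound $\rho\ge1$ replaces part (3).

If $\theta\to0$, part (2) gives $\rho\to1$. Otherwise $\theta$ is bounded away from zero along a subsequence. There $\ell\le\sqrt n$ eventually, and part (3) keeps $\rho$ away from $1$.
\qed
\end{proof}

The same tools apply to packing games, which include matching games. Assume that every vertex lies in an edge. A \emph{packing} is a vertex set meeting each edge at most once. The profit of a coalition $S\subseteq E$ is the maximum weight of a packing that meets no edge outside $S$. Let $\nu$ be the profit of $E$, and let
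\[
\nu^*=\max\Bigl\{\sum_vw_vx_v:\ x(e)\le1\text{ for all }e\in E,\ x\ge0\Bigr\}.
\]
A vector $a\ge0$ pays every coalition at least its profit if and only if $\sum_{e\ni v}a_e\ge w_v$ for all $v$. By duality, the least total payment with this property is $\nu^*$.

\begin{theorem}\label{thm:pack}
There are absolute constants $C',\kappa'>0$ such that, for all $n\ge2$ and odd $\ell\ge3$, the supremum of $\nu^*/\nu$ over $H\in\mathcal H(n,\ell)$ without isolated vertices and over $w>0$ lies between $\kappa' n^{\kappa'/\ell}$ and $C'n^{C'/\ell}$.
\end{theorem}

\begin{proof}
For the lower bound we may assume $b=\lfloor n^{1/(5\ell)}\rfloor\ge4$. Apply Lemma~\ref{lem:random} with $r=2$ and $h=\ell$, and delete the fewer than $m/b$ isolated vertices. Then $\nu\le m/b$ and $\nu^*\ge3m/8$.

For the upper bound, $\nu^*\le n\max_vw_v\le n\nu$ settles the case $\ell=3$. Let $\ell\ge5$, and choose $K_0=O(1+\theta)$ with $K_0\ge4$ and $\eta(K_0)\le\frac12$. A rational optimal solution gives an integer $K>K_0$ and a multiset $Z$ with $w(Z)/K=\nu^*$ and at most $K$ members in each edge.

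While $K>K_0$, apply Lemma~\ref{lem:halve} on $Z$, with $w(Y)\ge w(Z)/2$. Replace $Z$ by $Y\setminus B$ and $K$ by $K(1+\eta(K))/2$. Since $e\setminus B\subseteq e^*$, each edge still has at most $K$ members of $Z$. The ratio $w(Z)/K$ is multiplied by at least
\[
\frac{1-2/K^2}{1+\eta(K)}\ge\exp(-2\eta(K)).
\]
Any three consecutive steps reduce $K$ by a factor of at least two. So by~\eqref{geom} we finish with $1\le K\le K_0$ and $w(Z)\ge\exp(-24)\nu^*$.

Take the graph $G$ of Lemma~\ref{lem:graph} on $Z$, with $s=K_0$. Sample its vertices independently with probability $p=1/(18D_0K_0^2)$, and delete a lighter end of each edge of $G$ inside the sample. For some outcome, the remaining set $U$ has weight at least $p\,w(Z)/2$. It is independent in $G$, so it meets each edge of $H$ at most twice.

Apply Lemma~\ref{lem:two} to the trace on $U$. Each color class of $U\setminus B$ meets every edge at most once. In particular it contains no two copies of a vertex, and it is a packing. The heavier class weighs at least $w(U)/(2+2\varepsilon)$. Hence $\nu^*/\nu=O(D_0K_0^2(1+\varepsilon))\le\exp(O(1+\theta))$.
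\qed
\end{proof}

\section{Conclusion}\label{sec:con}

The shortest odd cycle controls the approximate core of every covering game, once its length is measured in units of $\ln n$. We determined the worst-case ratio up to a constant factor, and we found the exact condition under which it tends to $1$. The logarithm is absent for edge cover games, but the graphs in the proof of Theorem~\ref{thm:gap} show that it is needed even when each player can be served by only two resources.

We have not determined the speed of convergence to $1$. The constant $A_\delta$ given by our proof is exponential in a power of $1/\delta$, while the lower bound only forces $A_\delta=\Omega(1/\delta)$. We conjecture that $\rho(n,\ell)\le1+O(\frac{\ln n}{\ell})$. Lemma~\ref{lem:many} and Theorem~\ref{thm:gap}(1) give this bound, with a constant depending on $k$, for instances where~\eqref{lp} has an optimal solution with denominator $k$. Our argument also leaves open whether the packing gap tends to $1$ at the same threshold.

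\end{document}
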